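# Well-Posedness of the Kernel Least-Mean-Square Algorithm With Infinite Markov Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—The kernel least-mean-square (KLMS) algorithm is commonly run with a fixed step size and no penalty, because on finite data it regularizes itself. This paper determines when that remains true on an unending stationary Markov stream. For every universal Hölder kernel bounded by one on a compact set, and every step size in (0, 2), there are two possibilities. If the input is strongly ergodic, meaning that it has no almost invariant sets, then small label errors and a small fraction of replaced samples cause only a small time-averaged, truncated test error, even when they are adversarial. Otherwise, a corruption of zero density and zero mean power makes the filter unbounded in probability, while its average online error tends to zero. Every ergodic deterministic system with a nonatomic invariant law falls in the second case. We also prove time-averaged consistency of the clipped filter as the step size vanishes, without early stopping, for bounded data from a strongly ergodic chain or from an ergodic signal in i.i.d. noise with a density. Finally, with the Gaussian kernel and exact data, the test error is unbounded for a generic continuous target on almost every pure tone and on the chaotic doubling map. The regularized batch solution converges in both cases.**

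***Index Terms*—Kernel methods, least mean square, parameter drift, strong ergodicity, well-posedness.**

## I. Introduction

Kernel adaptive filters fit a nonlinear system one sample at a time in a reproducing kernel Hilbert space (RKHS). Since this space is usually infinite dimensional, early online algorithms penalized the solution norm [2], [3]. Liu, Pokharel, and Principe [1] argued that the KLMS needs no such penalty. They bounded its solution norm on finite data and concluded that it is well posed in the sense of Hadamard. Their bound grows with the number of samples, however, and adaptive filters are meant to run indefinitely on dependent signals. It is therefore important to know for which signals self-regularization lasts.

For independent samples, the unregularized algorithm is well understood [4], [5]. For dependent samples, there are sufficient conditions for regularized online algorithms [6], [7] and for regularized batch methods [8], [9]. Online-to-batch bounds are available under mixing assumptions [10], [11]. For the finite-dimensional LMS, insufficient excitation is known to cause drift [12], and stability has been characterized for broad classes of inputs [13]. That characterization asks for a uniformly positive definite correlation matrix, which a compact operator in infinite dimensions cannot supply.

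This paper gives a necessary and sufficient condition. For a stationary Markov input and a universal Hölder kernel, *the KLMS is well posed over an infinite horizon, in the sense of Section II-C, if and only if the input is strongly ergodic*. This notion comes from the ergodic theory of group actions [14]. It depends only on the joint law of two consecutive inputs, and not on the kernel or the step size. To the best of our knowledge, no such characterization has been given before.

The sufficiency proof replaces the bound on the solution norm by a bound on the number of bits per sample needed to describe the whole trajectory of the filter. The closest earlier argument is that of Agarwal and Duchi [10], which requires causal updates and mixing in total variation. Neither is assumed here. The necessity proof identifies a drift mechanism: a large error of fine spatial structure can be hidden from the data by a slowly adapting offset.

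Section II formulates the problem and states the main theorem. Section III proves sufficiency and consistency, and Section IV proves necessity. Section V presents two examples in which the KLMS diverges on exact data. Section VI discusses the results and their limits.

## II. Formulation of the Well-Posedness Problem

### A. Learning Problem Setting

Let $U\subset\mathbb R^M$ be compact. Let $\kappa$ be a kernel on $U$ with RKHS $H$, norm $\|\cdot\|$, and feature map $\Phi(u)=\kappa(u,\cdot)$. Throughout, we assume that

$$\kappa(u,u)\le1,\qquad \|\Phi(u)-\Phi(u')\|\le C|u-u'|^s\ \text{ for some } s>0,\tag{1}$$

and that $\kappa$ is *universal*, that is, $H$ is dense in $C(U)$. The Gaussian, Laplacian, and Matérn kernels qualify. The letter $C$ denotes constants that may change from line to line.

The input $(u_n)_{n\ge0}$ is stationary with marginal law $\mu$, and $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$. A test input $\tilde u\sim\mu$ is independent of everything else. Averages over time and realizations are written

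$$\mathsf A_N[a_n]=\frac1N\sum_{n=1}^N E[a_n].$$

### B. Kernel LMS Algorithm

Given samples $(u_n,y_n)$ and a step size $0<\eta<2$, the KLMS starts from $f_0=0$ and computes

$$e_n=y_n-f_{n-1}(u_n),\qquad f_n=f_{n-1}+\eta e_n\Phi(u_n).\tag{2}$$

Put $b=1-\eta/2$. The following energy inequality is classical [15], [16].

*Lemma 2.1:* For any data, any $f_0,f^\circ\in H$, and $r_n=y_n-f^\circ(u_n)$,

$$\|f_n-f^\circ\|^2-\|f_{n-1}-f^\circ\|^2\le\eta\left(r_n^2/b-be_n^2\right).\tag{3}$$

Consequently,

$$\frac{\|f_N-f^\circ\|^2}{\eta}+b\sum_{n=1}^Ne_n^2\le\frac{\|f_0-f^\circ\|^2}{\eta}+\frac1b\sum_{n=1}^Nr_n^2.\tag{4}$$

*Proof:* The left side of (3) equals $2\eta e_n(r_n-e_n)+\eta^2e_n^2\kappa(u_n,u_n)$, which is at most $\eta(2e_nr_n-2be_n^2)$. Use $2e_nr_n\le be_n^2+r_n^2/b$, and sum over $n$. ■

Of our assumptions on the kernel, this lemma uses only $\kappa(u,u)\le1$.

### C. Well-Posedness With Infinite Data

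Fix a target $f^*\in C(U)$. The exact data are $(u_n,f^*(u_n))$. A *record* is any random sequence $(u_n',y_n')$ in $U\times\mathbb R$ defined jointly with the input. It may use extra randomness and may depend on future inputs. Its distance from the exact data counts replaced inputs and label errors:

$$\Delta=\limsup_{N\to\infty}\mathsf A_N\big[\mathbf 1\{u_n'\ne u_n\}+(y_n'-f^*(u_n'))^2\big].\tag{5}$$

Run (2) on the record, and measure the result by

$$\mathrm{Err}=\limsup_{N\to\infty}\mathsf A_N\big[\min\{1,(f_{n-1}(\tilde u)-f^*(\tilde u))^2\}\big].\tag{6}$$

This is the truncated test error of a filter frozen at a uniformly chosen time.

The iterates always exist and are unique, so Hadamard's remaining requirement is continuity in the data. We call the KLMS *well posed at $f^*$* if for every $\varepsilon>0$ there is $\delta>0$ such that $\Delta\le\delta$ implies $\mathrm{Err}\le\varepsilon$.

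### D. Strong Ergodicity

For a measurable set $A$, let

$$\partial(A)=P\big(\mathbf 1_A(u_0)\ne\mathbf 1_A(u_1)\big).$$

The input is *strongly ergodic* if $\partial(A_j)\to0$ implies $\mu(A_j)(1-\mu(A_j))\to0$. Equivalently, for every $\varepsilon>0$ there is $K_\varepsilon<\infty$ such that

$$2\mu(A)(1-\mu(A))\le\varepsilon+K_\varepsilon\,\partial(A)\quad\text{for all }A.\tag{7}$$

The same definition applies on any standard Borel state space.

*Theorem 2.2 (Main theorem):* Let the kernel be as in Section II-A, let $0<\eta<2$, and let $(u_n)$ be a stationary Markov chain.

(a) If the chain is strongly ergodic, the KLMS is well posed at every $f^*\in C(U)$, and $\delta$ can be chosen independently of $f^*$.

(b) Otherwise, it is well posed at no target. Indeed, there is $c>0$ such that every $f^*\in C(U)$ has a record with $\Delta=0$ for which $\mathsf A_N[e_n^2]\to0$, but

$$\limsup_{N\to\infty}\mathsf A_N\big[\mathbf 1\{|f_{n-1}(\tilde u)-f^*(\tilde u)|>B\}\big]\ge c\quad\text{for every }B<\infty.\tag{8}$$

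Part (b) holds for every stationary input that is not strongly ergodic, Markov or not.

Both cases contain familiar signals.

*Proposition 2.3:* A stationary chain is strongly ergodic if it has an $L^2$ spectral gap or is positive Harris recurrent. It is not strongly ergodic if $u_{n+1}=S(u_n)$, where $S$ is ergodic for a nonatomic $\mu$.

*Proof:* A spectral gap, applied to $\mathbf 1_A$, gives (7) with $\varepsilon=0$.

For a positive Harris chain, the average over $k\le m$ of the laws of $(u_0,u_k)$ tends to $\mu\otimes\mu$ in total variation [17, Ch. 13]. Since $P(\mathbf 1_A(u_0)\ne\mathbf 1_A(u_k))\le k\,\partial(A)$, (7) holds with $K_\varepsilon=m$ for large $m$.

In the deterministic case, take a set $D$ of small positive measure and put $A_m=\bigcup_{0\le j<m}S^{-j}D$. The numbers $\mu(A_m)$ increase to one in steps of at most $\mu(D)$, so one of them lies in $[1/3,2/3]$. On the other hand, $\partial(A_m)\le2\mu(D)$. ■

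*Remark:* Time reversal does not change $\partial$. Hence the one-pole channel $u_{n+1}=(u_n+s_n)/2$, driven by independent fair bits $s_n$, also falls under (b).

## III. Generalization Analysis of the Kernel LMS With Infinite Data

Lemma 2.1 controls the filter only at the points it visits. In this section we transfer that control to a fresh test point. The argument applies to any growing network

$$g_n=\sum_{i=1}^nc_i\Phi(v_i),\qquad c_i\in\mathbb R,\quad v_i\in U.\tag{9}$$

When $m$ divides $N$, we split time into blocks of length $m$. We write $k(n)=\lceil n/m\rceil$ for the block containing $n$, and $S_k=\sum_{k(n)=k}|c_n|$.

Our first step is to encode the trajectory. It combines two known devices: perceptron updates as a way to build covers [18], and the convex-hull form of chaining [19].

*Lemma 3.1:* There is a constant $C_0$, depending only on $\kappa$ and $U$, with the following property. Fix $\tau>0$, $m$, and a multiple $N$ of $m$. Every trajectory (9) can be assigned, measurably, a word $W$ in a prefix-free binary code. The word determines functions $\hat g_1,\dots,\hat g_{N/m}$, and

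$$\|g_{n-1}-\hat g_{k(n)}\|_\infty\le\tau+S_{k(n)},\qquad 1\le n\le N,\tag{10}$$

$$\mathrm{length}(W)\le\frac Nm+C_0\sum_k\left(\frac{2S_k}{\tau}+\frac{S_k^2}{\tau^2}\right).\tag{11}$$

*Proof:* For $j\ge0$, choose a $2^{-j}$-net of $U$ with at most $C2^{Mj}$ points, and let $\pi_ju$ be a nearest net point to $u$. Define

$$\psi_0(u)=2\Phi(\pi_0u),\qquad\psi_j(u)=(j+1)(j+2)\big(\Phi(\pi_ju)-\Phi(\pi_{j-1}u)\big).$$

Then

$$\Phi(u)=\sum_{j\ge0}\frac{\psi_j(u)}{(j+1)(j+2)},$$

and the weights in this series sum to one. Call the nonzero vectors $\pm\psi_j(u)$ *atoms*. It follows that if $\langle d,\psi\rangle\le\tau$ for all atoms $\psi$, then $\|d\|_\infty\le\tau$.

Level $j$ has at most $C2^{2Mj}$ atoms. By (1), each has norm at most $C(j+1)^22^{-sj}$. Take a prefix-free code with a one-bit stop symbol and at most $C(j+1)$ bits for each atom of level $j$. Since $(j+1)^52^{-2sj}$ is bounded, the name of an atom $\psi$ has at most $C_0/\|\psi\|^2$ bits.

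The encoder starts with $\hat g=0$. In round $k$ it examines $d=g_{km}-\hat g$. While some atom has $\langle d,\psi\rangle>\tau$, it writes the name of the first such atom in a fixed enumeration and adds $\tau\psi/\|\psi\|^2$ to $\hat g$. When none remains, it writes the stop symbol and sets $\hat g_k=\hat g$.

Each correction lowers $\|d\|^2$ by at least $\tau^2/\|\psi\|^2$, hence by at least $\tau^2/C_0$ per bit written. Every round therefore terminates, and it ends with $\|d\|_\infty\le\tau$. This gives (10).

Since $\|d\|_\infty\le\tau$ between rounds, replacing $g_{(k-1)m}$ by $g_{km}$ raises $\|d\|^2$ by at most $2\tau S_k+S_k^2$. The quantity $\|d\|^2$ starts at zero and stays nonnegative, which gives (11). Each complete word ends at its $(N/m)$th stop symbol, so the words are prefix-free. ■

The number of bits per sample in (11) does not involve $\|g_n\|$, and this is what removes the dependence on the horizon.

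We next isolate the property of the data that makes a short description useful. Let $(x_n)$ be stationary on a standard Borel space $X$, and let $\tilde x$ be an independent copy of $x_0$. Write $\mathrm{Ent}$ for Shannon entropy and $I$ for mutual information, both in nats.

*Condition (E):* For every $\varepsilon>0$ there is $\theta>0$ such that

$$\big|\mathsf A_N[G_{W,k(n)}(x_n)-G_{W,k(n)}(\tilde x)]\big|\le\varepsilon\tag{12}$$

whenever $m\ge1/\theta$ divides $N$, the functions $G_{w,k}:X\to[0,1]$ are measurable, and $W$ is a countably valued random variable with $\mathrm{Ent}(W)\le\theta N$. The variable $W$ may depend on the entire process.

For independent samples, (E) follows from the information bounds of [20]. Clearly, (E) passes to measurable functions of $x_n$.

*Theorem 3.2:* Let $(x_n)$ satisfy (E), and let $u:X\to U$ be measurable. For every $\varepsilon\in(0,1)$ there are $\chi>0$ and $N_0$ such that

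$$\Big|\mathsf A_N\big[\ell\big(x_n,g_{n-1}(u(x_n))\big)-\ell\big(\tilde x,g_{n-1}(u(\tilde x))\big)\big]\Big|\le\varepsilon\tag{13}$$

for every $N\ge N_0$, every random network (9) with $\mathsf A_N[c_n^2]\le\chi^2$, and every measurable loss $\ell:X\times\mathbb R\to[0,1]$ that is 2-Lipschitz in its second argument.

*Proof:* Take $\theta$ from (E) for $\varepsilon/4$, and put $m=\lceil2/\theta\rceil$ and $\tau=\varepsilon/32$.

Suppose first that $m$ divides $N$. By the Cauchy–Schwarz inequality, $E\sum_kS_k\le N\chi$ and $E\sum_kS_k^2\le mN\chi^2$. Entropy is at most the expected length of a prefix-free code, so

$$\frac{\mathrm{Ent}(W)}N\le\frac1m+C_0\left(\frac{2\chi}\tau+\frac{m\chi^2}{\tau^2}\right).\tag{14}$$

Choose $\chi$ so small that the right side is at most $\theta$ and $m\chi\le\tau$. Apply (12) to $G_{W,k}(x)=\ell(x,\hat g_k(u(x)))$. By (10), replacing $\hat g_{k(n)}$ by $g_{n-1}$ in both terms costs at most $4(\tau+m\chi)\le\varepsilon/4$. The left side of (13) is therefore at most $\varepsilon/2$.

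For general $N\ge2m/\varepsilon$, discard the incomplete last block, which contributes at most $\varepsilon/2$. At least half of the terms remain, so halving $\chi$ completes the proof. ■

The next proposition is the main step toward Theorem 2.2(a).

*Proposition 3.3:* A strongly ergodic stationary Markov chain satisfies (E).

*Proof:* For probability vectors $p,p'$, put $h(p,p')=\|\sqrt p-\sqrt{p'}\|_{\ell^2}$. We use three standard facts: $h^2$ is jointly convex and at most 2; $h^2$ is at most the relative entropy; and total variation distance is at most $h$.

Let $p_n(x)$ be the conditional law of $W$ given $x_n=x$. The Markov property and the chain rule give

$$I(W;x_{n+1}\mid x_n)\le I(W,x_1,\dots,x_{n-1};x_{n+1}\mid x_n)=I(W;x_{n+1}\mid x_1,\dots,x_n).$$

The right sides sum over $n<N$ to at most $\mathrm{Ent}(W)$. The reversed chain is Markov, so $\sum_{n<N}I(W;x_n\mid x_{n+1})\le\mathrm{Ent}(W)$ as well.

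These informations are the expected relative entropies of the law of $W$ given $(x_n,x_{n+1})$ with respect to $p_n(x_n)$ and $p_{n+1}(x_{n+1})$, respectively. The triangle inequality for $h$ and stationarity yield

$$\sum_{n<N}E\,h^2\big(p_n(x_0),p_{n+1}(x_1)\big)\le4\theta N.$$

Put $\bar p_k=m^{-1}\sum_{k(n)=k}p_n$. Within a block, pair $p_n(x_0)$ with $p_{n+1}(x_1)$, and bound the one remaining pair by $h^2\le2$. Convexity gives

$$\frac mN\sum_kE\,h^2\big(\bar p_k(x_0),\bar p_k(x_1)\big)\le4\theta+\frac2m\le6\theta.\tag{15}$$

Thus $\bar p_k$ is, on average, an almost invariant function of the state. We turn it into a set by random hyperplane rounding [21]. With independent standard normal variables $\xi_w$, let

$$A=\Big\{x:\sum_w\xi_w\sqrt{\bar p_k(x)_w}>0\Big\}.$$

For each $x$ the series converges almost surely; interpreting it as an upper limit makes $A$ jointly measurable. The set $A$ separates two points $x,x'$ with probability $\varphi/\pi$, where $\varphi$ is the angle between the unit vectors $\sqrt{\bar p_k(x)}$ and $\sqrt{\bar p_k(x')}$. This probability lies between $h/\pi$ and $h/2$, where $h=h(\bar p_k(x),\bar p_k(x'))$.

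The left side of (7) is the probability that $A$ separates $x_0$ from $\tilde x$. Averaging (7) over $\xi$ therefore gives

$$E\,h\big(\bar p_k(x_0),\bar p_k(\tilde x)\big)\le\pi\varepsilon+\frac{\pi K_\varepsilon}2E\,h\big(\bar p_k(x_0),\bar p_k(x_1)\big).\tag{16}$$

Finally, $E\bar p_k(\tilde x)$ is the law of $W$. Hence the average over block $k$ of the expected difference in (12) equals

$$E\sum_w\big(\bar p_k(x_0)_w-\bar p_k(\tilde x)_w\big)G_{w,k}(x_0).$$

Its absolute value is at most the left side of (16). By (15), the left side of (12) is at most

$$\pi\varepsilon+\frac{\pi K_\varepsilon}{2}\sqrt{6\theta}.$$

Choosing first $\varepsilon$ and then $\theta$ makes this arbitrarily small. ■

*Proof of Theorem 2.2(a):* We use only that $(u_n)$ satisfies (E). Suppose $\Delta\le\delta$, and choose $f^\circ\in H$ with $\|f^\circ-f^*\|_\infty^2\le\delta$. Applying (4) to the record gives

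$$\limsup_N\mathsf A_N[e_n^2]\le4\delta/b^2.\tag{17}$$

The filter has the form (9) with $c_n=\eta e_n$. If $4\eta^2\delta/b^2<\chi^2$, Theorem 3.2 applies for large $N$ to the loss $\ell(u,t)=\min\{1,(t-f^*(u))^2\}$. Moreover,

$$\ell(u_n,f_{n-1}(u_n))\le\mathbf 1\{u_n'\ne u_n\}+2e_n^2+2(y_n'-f^*(u_n'))^2.$$

Therefore $\mathrm{Err}\le\varepsilon+2\delta+8\delta/b^2$. None of the constants depends on $f^*$. ■

Observation noise supplies (E) without any Markov or mixing assumption on the signal.

*Proposition 3.4:* Let $(z_n)$ be a stationary ergodic real signal. Let $(\xi_n)$ be i.i.d., independent of the signal, with a Lebesgue density. For every $L$, the windows $x_n=(z_{n+j}+\xi_{n+j})_{0\le j<L}$ satisfy (E).

*Proof:* Let $Z$ be the entire signal and $\Xi_n$ the $n$th noise window. The windows in one residue class modulo $L$ are independent of one another and of $Z$. Hence $\sum_{n\le N}I(W,Z;\Xi_n)\le L\,\mathrm{Ent}(W)$. By Pinsker's inequality, replacing each $\Xi_n$ by a copy independent of $(W,Z)$ changes the first term of (12) by at most $\sqrt{L\theta/2}$.

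Let $\rho_n$ be the conditional density of $x_n$ given $Z$, and let $\rho$ be its unconditional density. After the replacement, the left side of (12) is at most

$$E\Big\|\frac1m\sum_{n=1}^m\rho_n-\rho\Big\|_{L^1}.$$

This tends to zero as $m\to\infty$, by the mean ergodic theorem for integrable functions with values in a separable Banach space. ■

We can now treat persistent noise and targets outside $H$. Write $[t]$ for $t$ clipped to $[-1,1]$.

*Theorem 3.5:* Let $(u_n,y_n)$ be stationary, satisfy (E), and have $|y_n|\le1$. Let $f^*(u)=E[y_0\mid u_0=u]$. For every $\varepsilon\in(0,1)$ there are $\eta_0,T_0>0$ such that

$$\mathsf A_N\big[\|[f_{n-1}]-f^*\|_\mu^2\big]\le\varepsilon\quad\text{for all }\eta\le\eta_0\text{ and all }N\ge T_0/\eta.\tag{18}$$

*Proof:* Let $J_{\min}=E(y_0-f^*(u_0))^2$, and choose $f^\circ\in H$ with $\|f^\circ-f^*\|_\mu^2\le\varepsilon/4$. For small $\eta$ and large $\eta N$, (4) gives

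$$\mathsf A_N[e_n^2]\le\frac{J_{\min}+\varepsilon/4}{b^2}+\frac{\|f^\circ\|^2}{b\eta N}\le J_{\min}+\frac\varepsilon2\le2.$$

Thus $\mathsf A_N[c_n^2]\le2\eta^2$. Apply Theorem 3.2, with $\varepsilon/8$, to the loss $(y-[t])^2/4$. Clipping cannot increase the online loss, so the average squared test loss is at most $J_{\min}+\varepsilon$. That loss equals $J_{\min}$ plus the left side of (18). ■

*Remark:* There is no upper limit on $N$ in (18), and no mixing rate is needed. The theorem covers bounded data that are functions of a strongly ergodic chain. It also covers prediction of any bounded ergodic signal in bounded noise of the kind in Proposition 3.4. Some condition beyond ergodicity is unavoidable, since no regression method is consistent for all ergodic processes [22].

## IV. Drift Analysis of the Kernel LMS

Suppose now that the stationary input is not strongly ergodic. Then there is $c>0$ such that $\partial(A)$ can be made arbitrarily small with $c\le\mu(A)\le1-c$. For such a set and an amplitude $B\ge1$, define

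$$f_n^*=f^*+B(\mathbf 1_A-s_n),\qquad s_n=\mathbf 1_A(u_n).\tag{19}$$

This function differs from $f^*$ by $\pm B$ on a set of measure at least $c$, yet it agrees with $f^*$ at the current input. Only its constant term varies in time, and that term rarely changes.

Form a record as follows. Independently at each time, with probability $p$, replace $u_n$ by a fresh draw from $\mu$. In either case, set $y_n'=f_n^*(u_n')$. The samples that are not replaced are exact.

*Proposition 4.1:* For every $f^*\in C(U)$, $B\ge1$, $p\in(0,1)$, and $\varepsilon>0$, the set $A$ can be chosen so that

$$\limsup_N\mathsf A_N\big[\|f_{n-1}-f_n^*\|_\mu^2\big]\le\varepsilon.\tag{20}$$

The same $A$ works from any bounded initial state in $H$ that, jointly with the input, is independent of the subsequent replacements.

*Proof:* For $k\in L^2(\mu)$, let $Tk=\int k(v)\Phi(v)\,d\mu(v)\in H$. Then

$$\langle d,Tk\rangle=\int d(v)k(v)\,d\mu(v),\qquad d\in H.\tag{21}$$

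The range of $T$ is dense in $L^2(\mu)$. Indeed, a function $k$ orthogonal to that range has $\|Tk\|^2=0$. By (21) it is then orthogonal to $H$, which is dense.

Fix $\zeta>0$, and choose $k$ with $B\|Tk-1\|_\mu\le\zeta$. *This choice precedes the choice of $A$.* Given $A$, choose $g\in H$ with $\|g-f^*-B\mathbf 1_A\|_\mu\le\zeta$. Put

$$f_n^\circ=g-Bs_nTk,\qquad d_n=f_{n-1}-f_n^\circ,\qquad X_N=\mathsf A_N[\|d_n\|_\mu^2].$$

The difference $|f_n^\circ-f_n^*|$ is bounded pointwise by a fixed function whose $L^2(\mu)$ norm is at most $2\zeta$. Since $u_n'$ has law $\mu$, the residual $r_n=y_n'-f_n^\circ(u_n')$ satisfies $Er_n^2\le4\zeta^2$.

We have $d_{n+1}=(f_n-f_n^\circ)+B(s_{n+1}-s_n)Tk$. Combining (3), (21), and $\|x+y\|^2\le\|x\|^2+2\langle x+y,y\rangle$ gives

$$\|d_{n+1}\|^2\le\|d_n\|^2+\eta(r_n^2/b-be_n^2)+2B\|k\|_\mu|s_{n+1}-s_n|\,\|d_{n+1}\|_\mu.$$

Sum this over $n<N$, add (3) for $n=N$, and take expectations. Since $E|s_{n+1}-s_n|^2=\partial(A)$, the Cauchy–Schwarz inequality gives

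$$b\,\mathsf A_N[e_n^2]\le\frac{4\zeta^2}b+\frac{2B\|k\|_\mu}\eta\sqrt{\partial(A)X_N}+O(1/N).\tag{22}$$

The initial state and $\|g\|$ enter only the last term.

The replacement at time $n$ is independent of $d_n$, and $d_n(u_n')=r_n-e_n$. Therefore

$$pX_N\le\mathsf A_N[d_n(u_n')^2]\le2\mathsf A_N[e_n^2]+8\zeta^2.\tag{23}$$

Substitute (22) into (23), and use $t\sqrt X\le pX/2+t^2/(2p)$. This yields

$$\limsup_NX_N\le\frac{32\zeta^2}{pb^2}+\frac{16B^2\|k\|_\mu^2}{(\eta bp)^2}\,\partial(A).\tag{24}$$

The left side of (20) is at most $2\limsup_NX_N+8\zeta^2$. Choose $\zeta$ small, which fixes $k$, and then choose $\partial(A)$ small. ■

*Proof of Theorem 2.2(b):* Build the record in stages $j=2,3,\dots$. In stage $j$, use Proposition 4.1 with $B=j$, $p=j^{-3}$, and $\varepsilon=1$. By (19), (20), and Chebyshev's inequality, the stage can be continued to a deterministic time $N_j$ at which

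$$\mathsf A_{N_j}\big[\mathbf 1\{|f_{n-1}(\tilde u)-f^*(\tilde u)|\ge j/2\}\big]\ge c-5/j^2.$$

This proves (8). Each sample of stage $j$ contributes at most $j^{-3}(1+j^2)$ in expectation to (5), so $\Delta=0$. Finally, (17) uses only Lemma 2.1 and universality, and it holds here for every $\delta>0$. Hence $\mathsf A_N[e_n^2]\to0$. ■

*Remark:* Large label errors are not needed for ill-posedness. Keeping $B=1$ and letting $p,\varepsilon\to0$ through the stages gives a record with label errors at most one, $\Delta=0$, and $\mathrm{Err}\ge c$.

## V. Examples With Exact Data

Section IV uses sparse corruption. For two standard deterministic signals, no corruption is needed.

Let $U$ be the unit circle in $\mathbb R^2$, with points identified by their angles, and let $\mu$ be uniform. The input angles are $\omega_n$, with $\omega_0\sim\mu$, and the labels are exactly $y_n=f^*(\omega_n)$. For $a>0$, the Gaussian kernel $\exp(-a|u-u'|^2)$ has the expansion

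$$\kappa(\omega,t)=\sum_{j\in\mathbb Z}\sigma_je^{ij(t-\omega)},\qquad \sigma_j=e^{-2a}\sum_{k\ge0}\frac{a^{2k+|j|}}{k!\,(k+|j|)!}.$$

Thus $\sigma_j>0$, $\sum_j\sigma_j=1$, and

$$\log(1/\sigma_j)\sim|j|\log|j|,\qquad\|f\|^2=\sum_j|\hat f_j|^2/\sigma_j.\tag{25}$$

Fix any $a>0$ and $0<\eta<2$. A property holds for a *generic* target if it holds on a dense $G_\delta$ subset of $C(U)$. In the proofs we allow complex labels, by running (2) on their real and imaginary parts.

By (4), $\mathsf A_N[e_n^2]\to0$ for every continuous target. With independent inputs, this would say exactly that the average test mean-square error tends to zero.

### A. Sinusoidal Input

Let $\omega_n=\omega_0+n\alpha$, so that the input consists of the two quadrature components of a tone. Write $\langle t\rangle$ for the distance from $t$ to $2\pi\mathbb Z$. We assume that, for some $c_1>0$,

$$\langle j\alpha\rangle\ge c_1/j^2\quad\text{for all }j\ne0.\tag{26}$$

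This holds for almost every $\alpha$.

*Theorem 5.1:* Under (26), a generic target satisfies

$$\limsup_N\mathsf A_N\big[\mathbf 1\{|f_{n-1}(\tilde u)|>B\}\big]\ge1/5\quad\text{for every }B<\infty.$$

*Proof:* As Glover observed for the linear LMS [23], a sinusoidal input makes the adaptation act as a time-invariant system. We show that this system has arbitrarily strong resonances. Take $\omega_0=0$ until the last step.

*1) Steady state.* For a frequency $\beta$, put

$$k_j=\frac1{e^{i(\beta-j\alpha)}-1},\qquad G(t)=\eta\sum_j\sigma_jk_je^{ijt}.$$

Suppose that $\sum_j\sigma_j|k_j|^2<\infty$, so that $G\in H$. The functions $F_{n-1}(t)=e^{i\beta n}G(t-\omega_n)$ satisfy $F_n-F_{n-1}=\eta e^{i\beta n}\Phi(\omega_n)$. They therefore solve (2) with labels $Ye^{i\beta n}$, where $Y=1+G(0)$. Since $\operatorname{Re}k_j=-1/2$, we have $\operatorname{Re}Y=b>0$.

*2) Resonance.* By Dirichlet's theorem, there are arbitrarily large $q$ with $q\alpha\equiv\gamma\pmod{2\pi}$ and $0<|\gamma|\le2\pi/q$. The constants below do not depend on $q$. Define

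$$\beta_0=\frac{\gamma\sigma_0}{\sigma_0+\sigma_q},\qquad\mathcal I=\{\beta:|\beta-\beta_0|\le\sigma_q\gamma^2\},\qquad R=\frac{\sigma_0+\sigma_q}\gamma.$$

For $\beta\in\mathcal I$, we have $\beta=\beta_0(1+O(\gamma))$ and $\beta-\gamma=(\beta_0-\gamma)(1+O(\gamma))$. Since $1/(e^{it}-1)=1/(it)+O(1)$ near zero,

$$\sigma_0k_0=-iR+O(1),\qquad\sigma_qk_q=iR+O(1).\tag{27}$$

We now choose $\beta\in\mathcal I$ away from the other poles. For large $q$ and $j\notin\{0,q\}$,

$$\langle\gamma-j\alpha\rangle\ge(c_1/4)|j|^{-6}.$$

When $|j|^3\le q$, this follows from the lower bound $c_1j^{-2}-2\pi/q$. When $|j|^3>q$, it follows from (26) applied to $q-j$.

The interval $\mathcal I$ lies within $r=2\sigma_q|\gamma|/\sigma_0$ of $\gamma$ and has length at least $\sigma_0^2r^2/2$. Put $J=(c_1/(8r))^{1/6}$. For $|j|\le J$ with $j\notin\{0,q\}$, every $\beta\in\mathcal I$ satisfies $\langle\beta-j\alpha\rangle\ge(c_1/8)|j|^{-6}$. The points of $\mathcal I$ with $\langle\beta-j\alpha\rangle<|j|^{-20}$ for some $|j|>J$ have total measure $O(J^{-19})=o(r^2)$. Choose $\beta\in\mathcal I$ outside this exceptional set.

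Then $|k_j|\le C|j|^{20}$ for all $j\notin\{0,q\}$. By (25) and (27), $G\in H$, and uniformly in $t$,

$$G(t)=-i\eta R(1-e^{iqt})+O(1),\qquad Y=O(1).\tag{28}$$

Since $|R|\to\infty$, the function $|G/Y|$ tends to infinity in $\mu$-measure as $q\to\infty$.

*3) Transient.* From $f_0=0$, the labels $e^{i\beta n}$ produce $f_n=(F_n-D_n)/Y$, where $D_n$ solves (2) with zero labels and $D_0=F_0$. By (4), $D_n$ is bounded in $H$ and $D_{n-1}(\omega_n)\to0$. Hence $\|D_n-D_{n-1}\|\to0$.

By (1), the sequence $D_n$ is precompact in $C(U)$. If $(D_n,\omega_n)\to(D,\omega)$ along a subsequence, then $D(\omega+k\alpha)=0$ for all $k\ge1$, so $D=0$. Thus $D_n\to0$ uniformly.

*4) A single target.* Given $B'$ and $N_1$, the preceding steps provide $\beta$ and $N\ge N_1$ such that the labels $e^{i\beta n}$ give

$$\mathsf A_N[\mathbf 1\{|f_{n-1}(\tilde u)|>2B'\}]>0.9.$$

By Fatou's lemma, this persists for nearby frequencies, and hence for $l\alpha$ with a suitable integer $l$. It therefore holds for the target $e^{ilt}$. Changing $\omega_0$ only rotates the resulting filter and multiplies it by a unit scalar, so the inequality also holds for random $\omega_0$.

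Let $P_N(f^*,B)$ be the average in the statement of the theorem. One of $g=\cos lt$ and $g=\sin lt$ has $P_N(g,B')>0.45$. Given any $f^*$ and $\delta>0$, take $B'=B/\delta$. By linearity and $\max(|x+y|,|x-y|)\ge|y|$, one of the targets $f^*\pm\delta g$ has $P_N(\cdot,B)>1/5$.

The set of targets with $P_N(\cdot,B)>1/5$ for some $N\ge N_1$ is therefore dense. It is open by Fatou's lemma. Intersecting over positive integers $B$ and $N_1$ completes the proof. ■

### B. Chaotic Time Series

*Theorem 5.2:* If $\omega_{n+1}=2\omega_n\pmod{2\pi}$, a generic target satisfies

$$\limsup_N\mathsf A_N\big[\|f_{n-1}-f^*\|_\mu^2\big]=\infty.$$

*Proof:* Take the target $e^{iqt}$ with $q=2^K$, and let $N=\lceil q^{0.6q}\rceil$. All limits below are as $K\to\infty$. By (25),

$$\max_{|l|\le q/2}\frac1{N\sigma_l}+N\sum_{|j|>0.7q}\sigma_j=O(e^{-q}).\tag{29}$$

By (4), $\|f_n\|^2\le CN$ for $n\le N$. Put $\mathcal E_l=\mathsf A_N[e_ne^{-il\omega_n}]$. We first show that, uniformly in $k\ge0$,

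$$\mathcal E_{2^k}=\mathbf 1\{k=K\}+O(e^{-q/2}).\tag{30}$$

The $l$th Fourier coefficient of $f_N$ has expectation $\eta\sigma_lN\mathcal E_l$ and modulus at most $\sqrt{\sigma_l}\,\|f_N\|$. Together with (29), this proves (30) for $k<K$.

For $k\ge K$, let $\tilde e_n$ be the errors obtained on the same data with the kernel truncated to $|j|\le0.7q$. Let $f_n^{\rm hi}$ be the part of $f_n$ at the remaining frequencies. The original errors $e_n$ are those of the truncated algorithm with labels $y_n-f_{n-1}^{\rm hi}(\omega_n)$. By (29), $\|f_n^{\rm hi}\|_\infty^2=O(e^{-q})$. Linearity and (4) then give $\mathsf A_N[|e_n-\tilde e_n|^2]=O(e^{-q})$.

The truncated errors obey

$$\tilde e_n=e^{iq2^n\omega_0}-\eta\sum_{m<n}\tilde e_m\sum_{|j|\le0.7q}\sigma_je^{ij(2^n-2^m)\omega_0}.$$

Since $q2^m+0.7q(2^n-2^m)<q2^n$, induction shows that $\tilde e_n$ is a trigonometric polynomial in $\omega_0$ whose largest frequency is $q2^n$, with coefficient one. Thus $E[\tilde e_ne^{-il\omega_n}]$ is one for $l=q$ and zero for $l>q$. This completes the proof of (30).

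Now consider the offset $w_n=\int f_{n-1}\,d\mu$, which satisfies $w_{n+1}=w_n+\eta\sigma_0e_n$. Put $\Gamma_k=\mathsf A_N[w_ne^{-i2^k\omega_n}]$. Multiplying the recursion by $e^{-i2^k\omega_{n+1}}=e^{-i2^{k+1}\omega_n}$ and averaging gives

$$\Gamma_k=\Gamma_{k+1}+\eta\sigma_0\mathcal E_{2^{k+1}}+O(N^{-1/2}).$$

By (30), $\Gamma_k-\Gamma_{k+K}=\eta\sigma_0+o(1)$ uniformly for $0\le k<K$. Bessel's inequality yields

$$\mathsf A_N[\|f_{n-1}\|_\mu^2]\ge\mathsf A_N[|w_n|^2]\ge\sum_{k=0}^{2K-1}|\Gamma_k|^2\ge K\left(\tfrac12\eta^2\sigma_0^2-o(1)\right).\tag{31}$$

Taking real and imaginary parts, we see that the continuous seminorms $f^*\mapsto(\mathsf A_N[\|f_{n-1}\|_\mu^2])^{1/2}$ are not uniformly bounded on the unit ball of $C(U)$. By the Banach–Steinhaus theorem, they are unbounded at a generic target. ■

The batch regularization network behaves differently on the same data.

*Proposition 5.3:* Fix $\lambda>0$, and let $f_{\lambda,N}$ minimize $\sum_{n\le N}(y_n-f(\omega_n))^2+\lambda\|f\|^2$. In both examples, $E\|f_{\lambda,N}-f^*\|_\mu^2\to0$ for every $f^*\in C(U)$.

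Appendix I gives the proof.

## VI. Discussion and Conclusion

Over an infinite horizon, self-regularization depends on the signal. For stationary Markov inputs and universal Hölder kernels, the KLMS is well posed exactly when the input has no almost invariant sets. Changing the kernel width or the step size within $(0,2)$ cannot move a signal from one case to the other. Observation noise with a density does restore well-posedness for bounded windows of an ergodic signal, by Proposition 3.4 and the proof of Theorem 2.2(a). This is relevant to the chaotic benchmark of [1], where noise is added to the series, although Gaussian noise would have to be truncated to meet our compactness assumption.

The learning curve cannot detect the failure, since the average online error tends to zero in every negative result above. The examples also show that the similarity between the KLMS and Tikhonov regularization reported in [1] does not extend to infinite dependent data.

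These results have limits. The positive statements concern time averages of truncated or clipped errors, and not each individual iterate. The negative statements are asymptotic, and the drift may be very slow: the lower bound (31) is only of order $\log\log N$. Two questions remain open here. One is to characterize well-posedness for non-Markov inputs, where we have shown that strong ergodicity is necessary and (E) is sufficient. The other is whether label errors alone suffice in Theorem 2.2(b) for every kernel.

## Appendix I

*Proof of Proposition 5.3:* Define

$$m_l=\frac1N\sum_{n=1}^Ne^{il\omega_n},\qquad t_j=\frac{\sigma_j}{\sigma_j+\lambda/N},\qquad Z=\sum_{j\ne k}t_jt_k|m_{j-k}|^2.$$

For the tone, (26) gives $|m_l|\le Cl^2/N$ when $l\neq0$. For the doubling map, $E|m_l|^4\le2/N^2$ when $l\ne0$, because a sum of two powers of two determines its summands up to order.

In both cases $(E|m_l|^4)^{1/2}\le Cl^4/N$. By Minkowski's inequality and (25),

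$$(EZ^2)^{1/2}\le\frac CN\Big(\sum_jt_j(1+j^4)\Big)^2=O\left(\frac{(\log N)^{10}}N\right).$$

Hence $P(Z>1/4)=o(1/N)$. Since $\|f_{\lambda,N}\|_\infty^2\le N\|f^*\|_\infty^2/\lambda$, this event contributes $o(1)$ to the expected error.

For $d\in H$, put

$$Q(d)=\frac1N\sum_{n=1}^Nd(\omega_n)^2+\frac\lambda N\|d\|^2,\qquad Q_0(d)=\|d\|_\mu^2+\frac\lambda N\|d\|^2=\sum_j\frac{|\hat d_j|^2}{t_j}.$$

The Cauchy–Schwarz inequality gives $|Q-Q_0|\le\sqrt Z\,Q_0$, so $Q_0\le2Q$ when $Z\le1/4$.

At any $f^\circ\in H$, the regularized cost divided by $N$ equals its minimum plus $Q(f^\circ-f_{\lambda,N})$. On the event $Z\le1/4$ we therefore have

$$\|f_{\lambda,N}-f^\circ\|_\mu^2\le2\|f^\circ-f^*\|_\infty^2+2\lambda\|f^\circ\|^2/N.$$

Let $N\to\infty$, and then let $f^\circ\to f^*$ uniformly. ■
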